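# Reinforcement Learning with a Nonparametric Terminator

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reinforcement learning under an observer who may end the episode with a probability that depends on the entire history. Existing guarantees assume that the observer adds up costs and applies a known logistic link. We remove both assumptions. Our observer has a hidden state of dimension $m$, which evolves by unknown $\nu$-smooth maps and need not forget the past. For every fixed $m$ and $\nu>1$, we give a polynomial-time algorithm whose regret over $K$ episodes grows as $K^{(\nu+m)/(2\nu+m)}$, with polynomial dependence on the horizon. For analytic maps the rate is $\sqrt K$. A matching lower bound shows that the dependence on the numbers of episodes, states and actions is optimal. The condition $\nu>1$ is sharp for efficient algorithms. If learning parity with noise is hard, then Lipschitz maps defeat every polynomial-time learner, already for $m=1$.

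## 1 Introduction

An agent that works under human supervision can be switched off. Whether this happens depends on everything it has done, through a state of mind that it cannot see. Tennenholtz et al. (2022) formalized this as the Termination Markov Decision Process (TerMDP). Their observer sums unknown costs and stops the agent with probability equal to the logistic function of the sum. They proved a $\sqrt K$ regret bound and named this functional form as a primary limitation. They left open the optimal tradeoff between the expressivity of the observer and the rate of learning.

We determine this tradeoff for observers with a smooth hidden state of fixed dimension. Such an observer may forgive, habituate, or follow a small recurrent network, and its link function is unknown. We require that its recent stopping probabilities determine its state, and that small perturbations of this state are amplified by at most a factor $\kappa$.

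The obstacle is the horizon. The input of the map at step $h$ is never observed, so it must be estimated by composing the maps learned for earlier steps. An error in this input corrupts the regression at step $h$, and both errors are then passed on. They can grow by a constant factor per step even if the true dynamics amplify nothing. Assuming strong contraction would prevent this, but would exclude an observer who simply keeps count.

We make four contributions. **(1)** We introduce a nonparametric model that contains the TerMDP and allows reactions other than termination (Section 2). **(2)** We construct error bars for the hidden state whose sum grows at the optimal rate, without exponential amplification (Theorem 1). **(3)** We obtain a polynomial-time algorithm with minimax optimal regret, up to logarithms and polynomial factors in the horizon and regularity constants (Theorems 2 and 3). **(4)** We show that the amplification is a true computational barrier for Lipschitz maps (Theorem 4).

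## 2 Recurrent Termination Markov Decision Process

There are $S$ states, $A$ actions and $K$ episodes of at most $H$ steps. Episode $k$ starts at an arbitrary state $s_1^k$. At step $h$ the agent takes an action $a_h$ in state $s_h$, and we write $x_h=(s_h,a_h)$. It receives a reward in $[0,1]$ with mean $r_h(x_h)$ and sees a *reaction* $y_h\in\{0,\dots,M\}$ of the observer.

Reaction $i\ge1$ has probability $p_h(i)$, where $p_h\in[0,1]^M$ is a function of $x_1,\dots,x_h$. Reaction $0$ has the remaining probability $p_h(0)$. The next state is $s'$ with probability $P_h(s'|x_h,y_h)$. These probabilities may sum to less than one, in which case the missing mass ends the episode. We set $P_H=0$. All draws use independent randomness, and $r$, $P$, $p$ are unknown. Pure termination is the case $M=1$ and $P_h(\cdot|x,1)=0$.

A history $\tau_h=(x_1,y_1,\dots,y_{h-1},x_h)$ is *feasible* if $P_t(s_{t+1}|x_t,y_t)>0$ for all $t<h$. Policies may depend on the history, and
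$$\mathrm{Reg}(K)=\sum_{k=1}^K V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k).$$

Fix a window length $n$ and let $m=Mn$. The *hidden state* is
$$z_h=(p_h,\dots,p_{h-n+1})\in[0,1]^m,\qquad p_t=0\text{ for }t\le0.$$
Let $\mathcal Z_h(x)$ be the set of values of $z_{h-1}$ over feasible histories with $x_h=x$.

**Assumption 1 (Smooth recurrence).** There are maps $f_h(\cdot,x)$ into $\mathbb R^m$, defined on the balls of radius $1/L$ around the points of $\mathcal Z_h(x)$, such that $z_h=f_h(z_{h-1},x_h)$ on feasible histories. On each ball, their coordinates satisfy one of the following conditions.

- *$\nu$-smooth, for $\nu>1$.* With $q=\lceil\nu\rceil-1$, all partial derivatives of orders $0,\dots,q$ are bounded by $L$. Those of order $q$ are $(\nu-q)$-Hölder with constant $L$.
- *Analytic.* $|\partial^jf_h|\le j!\,L^{|j|+1}$ for every multi-index $j$.

**Assumption 2 (Bounded sensitivity).** On every feasible history, the Jacobians $J_t=\nabla f_t(z_{t-1},x_t)$ satisfy $\|J_j\cdots J_i\|\le\kappa$ for all $i\le j$.

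The agent knows $K$, $n$, the smoothness class, and the bounds $L,\kappa\ge1$. The TerMDP is an analytic instance with $m=1$, and its curvature constant serves as $\kappa$. Appendix A verifies this and gives further examples.

**Notations.** We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. Visit counts before the current episode are $N_h(x)$, $N_h(x,y)$ and $N_h(x,y,s')$. The empirical means are $\hat r$ and $\hat P$, set to zero without data. The indicator vector of $y_t$ is $\mathbf y_t\in\{0,1\}^M$, so its mean is $p_t$. We put $\Gamma=2H\kappa L\log(3SAHK/\delta)$. Running times count real arithmetic operations and matrix factorizations.

## 3 An Optimistic Approach to a Hidden Recurrence

The parameters are fixed in Appendix B. The number $B$ is polynomial in $\Gamma$, the tolerances $\omega$ and $\eta$ are inverse powers of $B$, $\iota$ is a logarithmic factor, and $N_*=100\iota/\omega^2$.

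**A Local Linear Model.** Partition $\mathbb R^m$ into cubes of diameter $\ell$, and let $G$ be the number that meet $[-1,2]^m$. For $u$ in the cube with center $c$, let
$$\phi(u)=\tfrac12\big(((u-c)/\ell)^j\big)_{|j|\le q}\in\mathbb R^D.$$
Then $\frac12\le|\phi(u)|\le1$. A *bin* is a triple $b=(h,x,\mathcal Q)$, where $\mathcal Q$ is one of the $G$ cubes.

The agent computes estimates $\hat z_h$, starting from $\hat z_0=0$, with errors $e_h=z_h-\hat z_h$. Step $h$ belongs to the bin given by $h$, $x_h$ and the cube of $\hat z_{h-1}$. If $|e_{h-1}|\le\omega$, Taylor's theorem gives
$$z_h=\theta_b\xi_h+\varrho_h,\qquad \xi_h=\big(\phi(\hat z_{h-1}),e_{h-1}\big),\qquad |\varrho_h|\le\epsilon+\eta|e_{h-1}|. \tag{1}$$
Here $\theta_b=[\Theta_b\ J_b]$ is an unknown $m\times d$ matrix, $d=D+m$, and $\epsilon$ is the error of polynomial approximation. The input error thus appears as a regressor, and only an $\eta$ fraction of it acts as bias. This is where $\nu>1$ is needed.

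**Tracking the State.** Each bin holds a center $\bar\theta_b$ and a $d\times d$ matrix $U_b$, initially $0$ and $I$. A history is *known* if it starts at $s_1^k$ and all its transitions have been observed before. A *stable tracker* assigns to every known history a matrix $\hat\theta_h=[\hat\Theta_h\ \hat J_h]$ such that
$$|(\hat\theta_h-\bar\theta_b)U_b^{1/2}|\le2B^2,\qquad \hat z_h:=\hat\Theta_h\phi(\hat z_{h-1})\in[-1,2]^m,\qquad \|\hat J_j\cdots\hat J_i\|\le B^2 \tag{2}$$
for all $i\le j\le h$. The last constraint couples the bins. We decouple them by letting different histories use different matrices in the same bin, and a tracker can then be found by dynamic programming (Appendix C).

Let $\hat p_h$ be the first block of $\hat z_h$, and let $\hat p_h(0)=1-\sum_{i\ge1}\hat p_h(i)$. Define the error bars
$$\beta_h=\big|U_b^{-1/2}(\phi(\hat z_{h-1}),0)\big|,\qquad w_h=B^4\sum_{t\le h}\lceil\beta_t\rceil_\epsilon,\qquad w_0=0,$$
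where $\lceil\cdot\rceil_\epsilon$ rounds up to a multiple of $\epsilon$. The true and estimated kernels are
$$T(y,s'|\tau_h)=p_h(y)P_h(s'|x_h,y),$$
$$\hat T(y,s'|\tau_h)=\hat p_h(y)\hat P_h(s'|x_h,y)\,\mathbb 1\big\{w_h\le\omega\min(1,\hat p_h(y)),\ N_h(x_h,y,s')\ge N_*\big\}.$$
A history is *tracked* if it starts at $s_1^k$ and each of its transitions has $\hat T>0$. Tracked histories are known.

**Choosing Instruments.** The regressor $\xi_h$ is hidden, so we estimate $\theta_b$ with instrumental variables. We choose the instruments by propagating the error bars backwards through the tracker.

Fix the deterministic policy $\pi$ of the episode. On a tracked history, define the unit vector $v_h=U_b^{-1/2}(\phi(\hat z_{h-1}),0)/\beta_h$, and let $\lambda_h$ be the last $m$ coordinates of $U_b^{-1/2}v_h$. Then set
$$\mu_h=\sum_{y,s'}\hat T(y,s'|\tau_h)\,g_{h+1},\qquad g_h=\lambda_h+\hat J_h^\top\mu_h,$$
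$$\psi_h=B^{-6}\big(v_h+U_b^{1/2}(\hat\theta_h-\bar\theta_b)^\top\mu_h,\ \mu_h\big)\in\mathbb R^{d+m}.$$
Here $g_{h+1}$ is evaluated on the history extended by $y$, $s'$ and the action of $\pi$.

**Learning the Recurrence.** Each bin $b=(h,x,\mathcal Q)$ divides the episodes into its own *epochs*. An episode *visits* $b$ if it reaches step $h$ with a tracked history that belongs to $b$. Let $\psi_b=\psi_h$ on a visit and $\psi_b=0$ otherwise. We need the sums, over the current epoch,
$$X=\sum\xi_h\psi_b^\top,\qquad Z=\sum z_h\psi_b^\top.$$
Their only unknown parts are the blocks $\sum p_t\psi_b^\top$ with $\max(1,h-n)\le t\le h$.

We cannot replace $p_t$ by $\mathbf y_t$, because the visit depends on $y_t$. Under pure termination, every visit has $y_t=0$ for $t<h$. Instead, we replace each block by
$$Y_t=\sum\Big(\hat p_t\psi_b^\top+(\mathbf y_t-\hat p_t)\,\hat{\mathbb E}[\psi_b|\tau_t]^\top\Big). \tag{3}$$
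The sum runs over all episodes of the epoch that reach a tracked $\tau_t$, whether or not they visit $b$. The operator $\hat{\mathbb E}$ sums over continuations under $\pi$, weighted by products of $\hat T$. Call the resulting estimates $\hat X$ and $\hat Z$. If the epoch has $N$ visits so far, let
$$\sigma=B\sqrt{N+1}+\sum_{\text{visits}}(\epsilon+B\eta w_h).$$
The epoch ends after the first episode at which $|U_b^{-1/2}\hat X|\ge\sigma$. Summing over the completed epochs $j$, we then set
$$U_b=I+\sum_j\frac{\hat X_j\hat X_j^\top}{\sigma_j^2},\qquad \bar\theta_b=\Big(\sum_j\frac{\hat Z_j\hat X_j^\top}{\sigma_j^2}\Big)U_b^{-1}. \tag{4}$$

The instruments are chosen so that the sum of all $\beta_h$ is, up to small terms, a linear function of the matrices $U_b^{-1/2}X$. If the error bars remain large, some epoch must therefore end. This doubles $\det U_b$, which can happen only logarithmically often.

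**Theorem 1 (Hidden-State Confidence Bound).** *Suppose that Assumptions 1 and 2 hold and $\epsilon\le\omega/B^3$. With probability at least $1-\delta$, a stable tracker is found in every episode, and every tracked history satisfies*
$$|z_h-\hat z_h|\le w_h,\qquad \sum_{y=0}^M|p_h(y)-\hat p_h(y)|\le w_h.$$
*Moreover, the sum $\mathcal W$ of $w_h$ over all tracked steps played in the $K$ episodes satisfies*
$$\mathcal W\le B^{17}\mathcal R,\qquad \mathcal R:=\sqrt{SAGK}+K\epsilon.$$

The proof is in Appendix F. Note that $\mathcal R$ is the bound that local polynomial regression would give with visible inputs.

### 3.1 Recurrent Confidence Reinforcement Learning

Define the bonuses
$$\gamma^r_h(x)=\min\Big\{1,\sqrt{\tfrac{\iota}{N_h(x)}}\Big\},\qquad \gamma^p_h(x,y)=\min\Big\{1,\,2\sqrt{\tfrac{\iota}{N_h(x,y)}}+\tfrac{3SN_*}{N_h(x,y)}\Big\},$$
$$\gamma(\tau_h)=3(M+1)w_h/\omega+\sum_y\hat p_h(y)\gamma^p_h(x_h,y).$$
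The first two equal $1$ without data. On tracked histories, let
$$\bar Q(\tau_h)=\min\Big\{H,\ \hat r_h(x_h)+\gamma^r_h(x_h)+H\gamma(\tau_h)+\sum_{y,s'}\hat T(y,s'|\tau_h)\bar V(\tau_h,y,s')\Big\}, \tag{5}$$
where $\bar V$ is the maximum of $\bar Q$ over the next action.

> **Algorithm 1: RecCRL.** For $k=1,\dots,K$:
> 1. Compute a stable tracker. If none is found, treat no history as tracked.
> 2. Compute $\bar Q$ from (5). Let $\pi^k$ be greedy while the history is tracked, and play a fixed action afterwards.
> 3. Compute the instruments for $\pi^k$, and play $\pi^k$.
> 4. Update the counts and the sums (3). Apply (4) to every bin whose epoch ends.

**Theorem 2 (Regret of RecCRL).** *Under Assumptions 1 and 2, there is a constant $C$, depending only on $m$ and $\nu$, such that Algorithm 1 runs in time $(\Gamma SAK)^C$ and, with probability at least $1-\delta$,*
$$\mathrm{Reg}(K)\le\Gamma^C\Big((SA)^{\frac{\nu}{2\nu+m}}K^{\frac{\nu+m}{2\nu+m}}+S^2A\Big).$$
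*In the analytic case, $C$ depends only on $m$ and the bound is $\Gamma^C(\sqrt{SAK}+S^2A)$.*

The proof is in Appendix E. In particular, the $\sqrt K$ rate of the TerMDP needs neither additive costs nor a known link.

## 4 Limits of Learning a Terminator

The instances in this section use termination only, and their initial states may be random. Proofs are in Appendix G.

**Theorem 3 (Minimax Lower Bound).** *Fix $M$, $n$ and $\nu>1$. Let $S,A\ge2$, $K>SA$ and $H\ge2(\log_2K+m+1)$. For every algorithm there is a $\nu$-smooth instance with $L=2$ and $\kappa=1$ on which*
$$\mathbb E\,\mathrm{Reg}(K)\ge c\,H\,(SA)^{\frac{\nu}{2\nu+m}}K^{\frac{\nu+m}{2\nu+m}},$$
*where $c>0$ depends only on $m$ and $\nu$. For analytic instances the bound is $cH\sqrt{SAK}$.*

In these instances, the input of the only unknown map is a known function of the history. Hiding the input therefore costs nothing in the exponents.

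For Lipschitz maps, the analogue of Assumptions 1 and 2 with $m=1$ is the following condition. For all feasible histories $\tau,\tau'$ of equal length and every common continuation $\varsigma$,
$$|p(\tau\varsigma)-p(\tau'\varsigma)|\le\kappa\,|p(\tau)-p(\tau')|, \tag{6}$$
where $p(\cdot)$ is the termination probability at the last step.

We use the standard assumption on *learning parity with noise* (LPN). Let $\mathsf k\in\{0,1\}^T$ be a uniform secret. A sample is $(\mathsf x,\langle\mathsf k,\mathsf x\rangle+\mathsf e\bmod2)$, with $\mathsf x$ uniform and $\mathsf e\sim\mathrm{Bernoulli}(1/8)$. The assumption is that no polynomial-time algorithm distinguishes polynomially many samples from uniform strings with non-negligible advantage (Blum et al., 1993).

**Theorem 4 (Hardness for Lipschitz Terminators).** *Assume LPN. There is a family of instances with $S=A=2$, unbounded horizons, and (6) holding with $\kappa=11$, that has the following property. For every polynomial $K=K(H)$, every polynomial-time algorithm has worst-case expected regret at least $K/50$ once $H$ is large. Hence no polynomial-time algorithm guarantees regret $\mathrm{poly}(H)K^{1-c}$ for any $c>0$.*

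The barrier is computational, since exhaustive search learns these instances from polynomially many episodes.

## 5 Related Work

**Termination and Dynamic Contexts.** The closest works are Tennenholtz et al. (2022) and its extension to several reaction types (Tennenholtz et al., 2023). Both assume a known link and a linear recursion for the logits. Boudart et al. (2026) give minimax bounds for multinomial logistic MDPs, which also have a known link.

**Partial Observability.** Describing a state by probabilities of observable events goes back to predictive state representations (Littman et al., 2001). Their regret theory assumes low linear rank and uses an optimization that is intractable in general (Liu et al., 2023). Golowich et al. (2022) learn observable POMDPs with finitely many states in quasi-polynomial time. Uehara et al. (2023) replay action sequences under deterministic latent dynamics, and Liu and Moitra (2025) learn low-rank sequence models from conditional queries. In our model, a given history may have exponentially small probability and cannot be replayed.

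**Nonlinear Dynamics.** Ziemann et al. (2022) obtain nonparametric rates from observed states. Meister and Kreiss (2016) estimate a hidden recursion in nonparametric GARCH models. Dogariu et al. (2025) predict nonexpansive systems at a rate governed by a linear observer. These works do not involve exploration.

**Techniques.** Hefny et al. (2015) use instrumental variables to learn linear predictive-state dynamics. Confidence sets that tolerate weak instruments are due to Anderson and Rubin (1949). Estimator (3) is an augmented estimator in the style of Robins et al. (1994), and the recursion for $\mu_h$ is backpropagation through time (Werbos, 1990). We take determinant doubling from Abbasi-Yadkori et al. (2011) and optimistic value iteration from Azar et al. (2017). Local polynomials and the bump construction are familiar from smooth contextual bandits (Hu et al., 2022). Kearns et al. (1994) encoded noisy parities in probabilistic automata. Theorem 4 must do so with a state that is one-dimensional, stable, and equal to the observable termination probability.

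## 6 Discussion

For a hidden state of fixed dimension, smoothness determines the optimal exponent of the regret. That exponent is attainable in polynomial time for every $\nu>1$. Under LPN, efficient learning fails at $\nu=1$.

**The Role of $\kappa$.** Tennenholtz et al. (2022) also asked whether the dependence on $\kappa$ is necessary. We do not address this for additive costs. For recurrent terminators, a polynomial dependence is unavoidable even when all maps are affine.

**Proposition 5.** *Let $T\ge2$, $\kappa=2^{T+2}$, $H\ge4T+2$ and $K\le\kappa/16$. For every algorithm there is an instance with affine maps, $m=S=1$, $A=2$ and $L=4$ on which $\mathbb E\,\mathrm{Reg}(K)\ge HK/16$.*

**Limitations.** The exponent $C$ is large and grows with $m$ and $1/(\nu-1)$. Algorithm 1 establishes tractability and is not intended for practice. On the logistic model itself, its powers of $H$ and $\kappa$ are worse than those of the specialized algorithm. We do not treat observers whose state is not determined by a window of reaction probabilities. The optimal rate at $\nu=1$ with unlimited computation remains open.

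## References

- Abbasi-Yadkori, Pál, Szepesvári (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Anderson, Rubin (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. *Ann. Math. Statist.*
- Azar, Osband, Munos (2017). Minimax regret bounds for reinforcement learning. *ICML*.
- Blum, Furst, Kearns, Lipton (1993). Cryptographic primitives based on hard learning problems. *CRYPTO*.
- Boudart, Gaillard, Rudi (2026). Minimax optimal variance-aware regret bounds for multinomial logistic MDPs. arXiv:2605.19768.
- Dogariu, Brahmbhatt, Hazan (2025). Universal learning of nonlinear dynamics. arXiv:2508.11990.
- Golowich, Moitra, Rohatgi (2022). Learning in observable POMDPs, without computationally intractable oracles. *NeurIPS*.
- Hefny, Downey, Gordon (2015). Supervised learning for dynamical system learning. *NeurIPS*.
- Hu, Kallus, Mao (2022). Smooth contextual bandits: Bridging the parametric and nondifferentiable regret regimes. *Oper. Res.*
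- Kearns, Mansour, Ron, Rubinfeld, Schapire, Sellie (1994). On the learnability of discrete distributions. *STOC*.
- Littman, Sutton, Singh (2001). Predictive representations of state. *NeurIPS*.
- Liu, Moitra (2025). Model stealing for any low-rank language model. *STOC*.
- Liu, Netrapalli, Szepesvári, Jin (2023). Optimistic MLE: A generic model-based algorithm for partially observable sequential decision making. *STOC*.
- Meister, Kreiss (2016). Statistical inference for nonparametric GARCH models. *Stochastic Process. Appl.*
- Robins, Rotnitzky, Zhao (1994). Estimation of regression coefficients when some regressors are not always observed. *JASA*.
- Tennenholtz, Merlis, Shani, Mannor, Shalit, Chechik, Hallak, Dalal (2022). Reinforcement learning with a terminator. *NeurIPS*.
- Tennenholtz, Merlis, Shani, Mladenov, Boutilier (2023). Reinforcement learning with history-dependent dynamic contexts. *ICML*.
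- Uehara, Sekhari, Lee, Kallus, Sun (2023). Computationally efficient PAC RL in POMDPs with latent determinism and conditional embeddings. *ICML*.
- Werbos (1990). Backpropagation through time: What it does and how to do it. *Proc. IEEE*.
- Ziemann, Sandberg, Matni (2022). Single trajectory nonparametric learning of nonlinear dynamics. *COLT*.

---

## Organization of the Appendix

Appendix A gives examples, and Appendix B fixes the parameters and proves (1). Appendix C constructs the tracker. Appendix D defines the good event and proves optimism. Appendix E derives Theorem 2 from Theorem 1, which is proved in Appendix F. Appendix G proves the lower bounds, and Appendix H states a martingale inequality.

## A Examples

**Additive Costs.** Let $p_h=\rho(u_h)$, where $\rho$ is the logistic function and $u_h=u_{h-1}+c_h(x_h)$. Suppose $\dot\rho(u_h)\ge1/\kappa$. Then $f_1$ is constant, and for $h\ge2$,
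$$f_h(p)=\frac{ap}{1+(a-1)p},\qquad a=e^{c_h(x)}\in[\kappa^{-2},\kappa^2].$$
Within distance $1/(4\kappa^2)$ of $[0,1]$, the denominator is at least $\min(1,a)/2$. Differentiating shows that $f_h$ is analytic with $L=4\kappa^2$. Products of derivatives equal $\dot\rho(u_j)/\dot\rho(u_{i-1})\le\kappa$. The TerMDP has no termination signal at step $H$, so we put $p_H=0$.

**Recurrent Networks.** Let $u_h=\Phi_h(u_{h-1},x_h)$ and $p_h=\rho_h(u_h)$, with $u_0$ fixed and $\Phi_h,\rho_h$ smooth and unknown. Suppose that products of consecutive Jacobians of $\Phi$ have norm at most $\kappa_1$. Enlarge the state so that $x_h$ records the last $n$ state-action pairs.

For $h\ge n$ we have $z_h=O_h(u_{h-n+1})$, where $O_h$ depends on the last $n-1$ pairs. Suppose $O_h$ has a smooth left inverse $O_h^-$, and that both have Jacobians bounded by $\kappa_2$. Take $f_h$ constant for $h\le n$, and $f_h=O_h\circ\Phi_{h-n+1}\circ O_{h-1}^-$ afterwards. Then Assumption 1 holds with $L$ determined by the smoothness of these maps. The chain rule telescopes, so Assumption 2 holds with $\kappa=\kappa_1\kappa_2^2$.

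With $n=1$, this covers every smooth scalar update with $|\Phi_h'|\le1$, under any smooth link whose slope is bounded away from zero on the relevant range.

## B Parameters and the Local Model

In the $\nu$-smooth case, let $q=\lceil\nu\rceil-1$ and $\alpha=\min(1,\nu-1)$. In the analytic case, let $q=\max(1,\lceil\log_2K\rceil)$ and $\alpha=1$. Put $D=\binom{m+q}{m}$ and
$$\iota=20m\log(10dSAHK/\delta),\qquad B=\lceil1000\max\{H,\kappa,d^2L^3,d\iota\}\rceil,$$
$$\omega=B^{-19/\alpha},\qquad \eta=B^2\omega^\alpha=B^{-17}.$$
In the $\nu$-smooth case, take
$$\ell=\min\{\omega,(SA/K)^{1/(2\nu+m)}\},\qquad \epsilon=\max\{4^mL\ell^\nu,1/K\}.$$
In the analytic case, take $\ell=\omega$ and $\epsilon=1/K$. In both cases $G\le(5\sqrt m/\ell)^m$.

We assume throughout that $\epsilon\le\omega/B^3$, which implies $K\ge B^3/\omega$ and $\ell\ge1/K$. If this fails, the algorithm plays arbitrarily (see Appendix E). We also record that $0<\beta_h\le1$ and $w_h\le B^5$.

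On each ball of Assumption 1,
$$\|\nabla f_h(u)-\nabla f_h(u')\|\le B|u-u'|^\alpha. \tag{7}$$
Call a bin $(h,x,\mathcal Q)$ *relevant* if $\mathcal Q$ contains a point within $\omega$ of $\mathcal Z_h(x)$.

**Lemma 1 (Local model).** *Every relevant bin has a matrix $\theta_b=[\Theta_b\ J_b]$ with $|\theta_b|\le B$ such that, for $u\in\mathcal Q$ and $|z-u|\le\omega$,*
$$|f_h(u,x)-\Theta_b\phi(u)|\le\epsilon,\qquad \|\nabla f_h(z,x)-J_b\|\le\eta.$$
*In particular, (1) holds whenever $|e_{h-1}|\le\omega$.*

*Proof.* Fix $z^\circ\in\mathcal Z_h(x)$ within $\omega$ of a point of $\mathcal Q$, and let $J_b=\nabla f_h(z^\circ,x)$. All points considered lie within $3\omega\le1/L$ of $z^\circ$, so (7) gives the second bound.

Let $\Theta_b\phi$ be the Taylor polynomial of degree $q$ at the center of $\mathcal Q$. The entries of $\Theta_b$ are at most $2L$ in absolute value, so $|\theta_b|\le2L\sqrt{mD}+mL^2\le B$. The remainder is at most $\sqrt m\,e^mL\ell^\nu\le\epsilon$ in the $\nu$-smooth case, and at most $\sqrt m\,L(mL\omega)^{q+1}\le2^{-q}\le\epsilon$ in the analytic case. Integrating $\nabla f_h$ from $\hat z_{h-1}$ to $z_{h-1}$ gives (1). ∎

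**Lemma 2 (Perturbation).** *Fix a feasible history $\tau_h$.*

*(i) If $\|J_t'-J_t\|\le B^{-2}$ for all $t$, then every product of consecutive $J'_t$ has norm at most $B$.*

*(ii) If $|u_t-z_t|\le\omega$ for $i\le t<h$, then*
$$|u_h-z_h|\le B\Big(|u_i-z_i|+\sum_{t=i+1}^h|u_t-f_t(u_{t-1},x_t)|\Big).$$

*Proof.* Write $J_{j:i}=J_j\cdots J_i$. We have
$$J'_{j:i}=J_{j:i}+\sum_{t=i}^jJ_{j:t+1}(J'_t-J_t)J'_{t-1:i}.$$
By induction on the length, the norm is at most $\kappa+H\kappa B^{-2}B\le B$. This proves (i).

For (ii), write $f_t(u_{t-1})-f_t(z_{t-1})=J'_t(u_{t-1}-z_{t-1})$, where $J'_t$ is the average of $\nabla f_t$ on the segment. By (7), part (i) applies. Unrolling the recursion gives the claim. ∎

## C Tracking and Planning

Consider the following game, in which all vectors and matrices have entries in $\zeta\mathbb Z$, with $\zeta=1/(B^3K)$. A position is $(h,x,u,\Sigma)$, where $u\in[-1,2]^m$ and $I\preceq\Sigma\preceq B^4I$. The opponent opens with a position $(1,(s_1^k,a),0,I)$.

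At a position in bin $b$, the agent chooses $(u',\hat J,\Sigma')$ subject to two conditions:

- $u'\in[-1,2]^m$ and $\hat J\Sigma\hat J^\top+I\preceq\Sigma'\preceq B^4I$.
- Some $\hat\theta=[\hat\Theta\ \hat J]$ satisfies $\hat\Theta\phi(u)=u'$ and $|(\hat\theta-\bar\theta_b)U_b^{1/2}|\le2B^2$.

The opponent then chooses a previously observed transition from $(h,x)$, if one exists, and a next action. This gives a pair $x'$ and the position $(h+1,x',u',\Sigma')$. The agent loses if it ever has no legal move.

**Lemma 3 (Stable tracker).** *A winning strategy is a stable tracker. One exists if every relevant bin satisfies*
$$|(\theta_b-\bar\theta_b)U_b^{1/2}|\le B^2\quad\text{and}\quad\|U_b\|\le5K. \tag{8}$$

*Proof.* Along any play, $B^4I\succeq\Sigma_j\succeq\hat J_{j:i}\hat J_{j:i}^\top$. Hence a winning strategy satisfies (2).

Under (8), let the agent round $\Theta_b\phi(u)$, $J_b$ and $\hat J\Sigma\hat J^\top+2I$ to the grid. We show by induction that $u$ stays within $\omega$ of the true state. This makes each bin relevant and the strategy well defined.

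By Lemma 1, $|u'-f_h(u,x)|\le2\epsilon$. Known histories are feasible, so Lemma 2(ii) bounds the next error by $2BH\epsilon\le\omega$. This closes the induction and gives $u'\in[-1,2]^m$.

Next, $\|\hat J-J_h\|\le\eta+m\zeta\le B^{-2}$, so products of these matrices have norm at most $B$. The rounded matrix satisfies $\hat J\Sigma\hat J^\top+I\preceq\Sigma'\preceq\hat J\Sigma\hat J^\top+3I$. Hence $\Sigma'\preceq3(H+1)B^2I\preceq B^4I$.

Finally, take $\hat\Theta=\Theta_b+(u'-\Theta_b\phi)\phi^\top/|\phi|^2$. Then $|\hat\theta-\theta_b|\le3m\zeta$, and (8) gives $|(\hat\theta-\bar\theta_b)U_b^{1/2}|\le B^2+1$. The move is legal. ∎

**Running Time.** Legal moves have $\|\hat J\|\le B^2$, so there are at most $HSA(BK)^{O(m^2)}$ positions and moves. Checking a move takes a least-norm problem and two tests of semidefiniteness. Backward induction finds a winning strategy that depends only on the position, whenever a winning strategy exists.

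The number $w_{h-1}$ takes at most $3HK$ values. The quantities $\hat T$, $\bar Q$, $\mu_h$, $\psi_h$ and $\hat{\mathbb E}[\psi_b|\tau_t]$ depend only on the position and this number. Dynamic programming therefore computes them all in polynomial time.

## D Failure Events and Optimism

Call an episode *valid* if, at its start, (8) holds for all relevant bins and the following bounds hold everywhere. Here $N=N_h(x,y)$.

- **(V1)** $|\hat r_h(x)-r_h(x)|\le\gamma^r_h(x)$.
- **(V2)** $|N_h(x,y,s')-NP_h(s'|x,y)|\le\sqrt{2\iota NP_h(s'|x,y)}+\iota$.
- **(V3)** If $N\ge1$, then $\big|\sum_{s'}(\hat P_h-P_h)(s'|x,y)\,V^*(\tau_h,y,s')\big|\le2H\sqrt{\iota/N}$ for every feasible $\tau_h$ ending in $x$.

Validity is determined by the earlier episodes. Hoeffding's and Bernstein's inequalities give (V1) and (V2) for each count, with failure probability $2e^{-\iota}$ each.

For (V3), consider two feasible histories that end in $x$ and whose states $z_h$ differ by at most $K^{-2}$. They have the same feasible continuations. By Lemma 2(ii), their states stay within $BK^{-2}$ along each continuation. Their values under any continuation policy thus differ by at most $H^2\sqrt MBK^{-2}\le H/K$. So (V3) follows from Hoeffding's inequality applied to $(2\sqrt mK^2)^m$ representative histories.

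The *good event* is that these inequalities hold, together with the applications of Lemma 8 in Appendices E and F. In those applications, terms from invalid episodes are set to zero. There are at most $(10dSAHK)^{10m}$ one-sided inequalities in total, each failing with probability at most $e^{-\iota}$. The good event therefore has probability at least $1-\delta$. Lemma 7 shows that on it every episode is valid.

**Lemma 4 (Error bars).** *In a valid episode, the following hold on every tracked history.*

*(i) Its bin is relevant, (1) holds, $|e_h|\le w_h$, and $\sum_y|p_h(y)-\hat p_h(y)|\le w_h$.*

*(ii) If $\hat T(y,s'|\tau_h)>0$, then $\hat T/T\in[e^{-3\omega},e^{3\omega}]$. Products of at most $H$ such ratios lie in $[1-\eta,1+\eta]$.*

*(iii) $|\mu_h|,|g_h|\le B^3$, $|\psi_h|\le1$ and $|\xi_h|\le2$.*

*Proof.* (i) We use induction on $h$. Tracking gives $w_t\le\omega$ for $t<h$, so $|e_t|\le\omega$ and the bins up to step $h$ are relevant. By (2), (8) and Lemma 1,
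$$|\hat z_t-f_t(\hat z_{t-1},x_t)|\le3B^2\beta_t+\epsilon\le4B^2\lceil\beta_t\rceil_\epsilon.$$
Lemma 2(ii) gives $|e_h|\le4w_h/B$. The last sum is at most $2\sqrt M|e_h|\le w_h$.

(ii) We have $|p_h(y)-\hat p_h(y)|\le\omega\hat p_h(y)$. Also, (V2) and $N_h(x,y,s')\ge N_*$ imply $NP\ge N_*/3$, and then $|\hat P/P-1|\le\omega$. The claim on products follows from $6H\omega\le\eta$.

(iii) Unrolled, $\mu_h$ and $g_h$ are sums over at most $H$ steps of terms $(\hat J_{j:i})^\top\lambda$ with $|\lambda|\le1$. By (ii), the weights at each step total at most $2$. So both norms are at most $2HB^2\le B^3$. Then $|\psi_h|\le B^{-6}(1+2B^5+B^3)\le1$. Finally, $|\xi_h|\le1+\omega$. ∎

We write $TV$ for $\sum_{y,s'}T(y,s'|\tau_h)V(\tau_h,y,s')$, and likewise for $\hat T$.

**Lemma 5 (Optimism).** *In a valid episode, every tracked history satisfies $\bar Q\ge Q^*$,*
$$|(\hat T-T)V^*|\le H\gamma,\qquad \sum_{(y,s'):\,\hat T=0}T(y,s'|\tau_h)\le\gamma,$$
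*and $\gamma\le4(M+1)w_h/\omega+\sum_yp_h(y)\gamma_h^p(x_h,y)$.*

*Proof.* Consider first a reaction with $w_h>\omega\min(1,\hat p_h(y))$. Then $p_h(y)\le2w_h/\omega$. It contributes at most $2Hw_h/\omega$ to the first displayed quantity, and at most $2w_h/\omega$ to the second.

For any other reaction, call $s'$ *rare* if $N_h(x_h,y,s')<N_*$. Rare states have total $\hat P$-mass at most $SN_*/N$. By (V2), their total $P$-mass is at most $3SN_*/N$. With (V3), the two contributions are at most $H(w_h+p_h(y)\gamma^p_h)$ and $p_h(y)\gamma_h^p$.

Now sum over $y$ and use $|\sum_y(\hat p_h(y)-p_h(y))\gamma^p_h|\le w_h$. This proves the three bounds involving $\gamma$. Backward induction then gives $\hat T\bar V\ge\hat TV^*\ge TV^*-H\gamma$, and (V1) gives $\bar Q\ge Q^*$. ∎

## E Regret Analysis

*Proof of Theorem 2.* Work on the good event, and fix an episode with policy $\pi$. On a tracked history,
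$$\hat T\bar V-TV^\pi=\hat T(\bar V-V^*)+(\hat T-T)V^*+T(V^*-V^\pi).$$
Both $\bar V-V^*$ and $V^*-V^\pi$ are nonnegative. Let $\Delta_h=\bar Q(\tau_h)-Q^\pi(\tau_h)$. Lemmas 4(ii) and 5 give
$$\Delta_h\le2\gamma_h^r+3H\gamma(\tau_h)+e^{3\omega}\,\mathbb E\big[\mathbb 1\{\tau_{h+1}\text{ tracked}\}\Delta_{h+1}\mid\tau_h\big].$$
By optimism, the regret of episode $k$ is at most $\Delta_1$. Unrolling bounds it by twice the conditional expectation of
$$\Upsilon_k=\sum_{h\text{ tracked}}\Big(2\gamma^r_h(x_h)+12H(M+1)\frac{w_h}{\omega}+3H\gamma^p_h(x_h,y_h)\Big)\in[0,B^8/\omega].$$
Lemma 8(ii) gives $\mathrm{Reg}(K)\le4\sum_k\Upsilon_k+8B^8\iota/\omega$.

Each count grows by at most one per episode. By Cauchy–Schwarz, over all steps played,
$$\sum\gamma^r\le3H\sqrt{\iota SAK},\qquad \sum\gamma^p\le4H\sqrt{\iota(M+1)SAK}+4H(M+1)S^2AN_*(1+\log K).$$
Theorem 1 bounds the sum of the $w_h$, and we obtain
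$$\mathrm{Reg}(K)\le B^{20}\omega^{-2}\big(\sqrt{SAGK}+K\epsilon+S^2A\big).$$
If $\epsilon>\omega/B^3$, the right side exceeds $HK$, so the bound holds in that case too.

It remains to substitute the parameters. In the $\nu$-smooth case, up to a factor depending on $m$ and $L$,
$$\sqrt{SAGK}+K\epsilon\lesssim(SA)^{\frac\nu{2\nu+m}}K^{\frac{\nu+m}{2\nu+m}}+\omega^{-m/2}\sqrt{SAK}.$$
Moreover, $\sqrt{SAK}$ is at most the first term plus $SA$. In the analytic case, $G\le(5\sqrt m/\omega)^m$ and $K\epsilon=1$. In both cases $B$ and $1/\omega$ are bounded by powers of $\Gamma$. The running time was bounded in Appendix C. ∎

## F Hidden-State Concentration

### F.1 Moments from Censored Feedback

**Lemma 6.** *On the good event, for every bin and every interval of valid episodes,*
$$|\hat X-X|\le\sigma,\qquad|\hat Z-Z|\le\sigma,$$
*where all quantities are computed over that interval.*

*Proof.* Fix a bin at step $h$, a step $t\le h$, a first episode, and one entry of $Y_t$. Below, $\psi,p,\hat p,\mathbf y$ denote the corresponding coordinates of $\psi_b,p_t,\hat p_t,\mathbf y_t$, and $\hat\psi=\hat{\mathbb E}[\psi|\tau_t]$. Let $\mathsf I$ indicate a visit. Let $\mathbb E$ condition on the earlier episodes and on $\tau_t$.

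An episode with a tracked $\tau_t$ contributes the error
$$F=\hat p\psi+(\mathbf y-\hat p)\hat\psi-p\psi=\hat\psi(\mathbf y-p)+(\hat\psi-\psi)(p-\hat p).$$
Other episodes contribute zero. Since $\psi$ vanishes off tracked histories, Lemma 4 gives
$$|\hat\psi-\mathbb E\psi|\le\eta\,\mathbb E\mathsf I,\qquad|\hat\psi|\le2\,\mathbb E\mathsf I.$$
The first term of $F$ has mean zero. The second vanishes if $t=h$. If $t<h$, it vanishes unless $|p-\hat p|\le w_t\le\omega$. Since $w_t\le w_h$, we get
$$|F|\le5,\qquad|\mathbb EF|\le\mathbb E[\mathsf I\eta w_h],\qquad\mathbb EF^2\le26\,\mathbb E\mathsf I.$$

Apply Lemma 8(i) to $\pm(F-\mathbb EF)$ with parameter $1/(10\sqrt j)$, for every $j\le K+1$. Apply Lemma 8(ii) to $\mathsf I$ and to $\mathsf I\eta w_h\in[0,1]$. If the interval has $N$ visits, the choice $j=N+1$ gives
$$\Big|\sum F\Big|\le2\eta\sum\mathsf Iw_h+4\iota+\frac{2.6(2N+4\iota)}{\sqrt{N+1}}+10\iota\sqrt{N+1}\le2\eta\sum\mathsf Iw_h+30\iota\sqrt{N+1}.$$
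Each of $\hat X-X$ and $\hat Z-Z$ has at most $m(d+m)\le2d^2$ nonzero entries. The claim follows from $B\ge1000d\iota$. ∎

### F.2 Validity of the Confidence Sets

**Lemma 7.** *On the good event, every episode is valid and every bin has at most $B$ epochs.*

*Proof.* We use induction on the episode. Suppose all earlier episodes are valid. A bin that is not relevant then has $\hat X=0$ and never ends an epoch. Fix a relevant bin.

A completed epoch with $N$ visits has $|X|\le2N$. By Lemma 6, $|\hat X|/\sigma\le1+\sqrt N$. Summing the squares over epochs gives $\|U_b\|\le1+4K\le5K$.

Each update multiplies $\det U_b$ by at least $1+|U_b^{-1/2}\hat X|^2/\sigma^2\ge2$. So at most $d\log_2(5K)\le B-1$ epochs are completed.

By (1) and Lemma 4, $|Z-\theta_bX|\le\sigma$. The residuals $E_j=\hat Z_j-\theta_b\hat X_j$ therefore satisfy $|E_j|\le(B+2)\sigma_j\le2B\sigma_j$. From (4),
$$(\bar\theta_b-\theta_b)U_b^{1/2}=\sum_j\frac{E_j}{\sigma_j}\cdot\frac{\hat X_j^\top U_b^{-1/2}}{\sigma_j}-\theta_bU_b^{-1/2}.$$
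The matrices $\hat X_j^\top U_b^{-1/2}/\sigma_j$, stacked vertically, have operator norm at most one. So the left side has norm at most $2B\sqrt B+B\le B^2$. This is (8). ∎

### F.3 Summing the Error Bars

*Proof of Theorem 1.* The first claims follow from Lemmas 3, 4 and 7. It remains to bound $\mathcal W$.

**Step 1: An identity for $\beta_h$.** Consider a tracked step in bin $b$. Since $\hat\theta_h\xi_h=\hat z_h+\hat J_he_{h-1}$, equation (1) gives
$$e_h=\hat J_he_{h-1}+(\theta_b-\hat\theta_h)\xi_h+\varrho_h.$$
Since $(\phi(\hat z_{h-1}),0)=\xi_h-(0,e_{h-1})$, we also have
$$\beta_h=\langle v_h,U_b^{-1/2}\xi_h\rangle-\langle\lambda_h,e_{h-1}\rangle.$$
Substitute $\lambda_h=g_h-\hat J_h^\top\mu_h$ and then the expression for $\hat J_he_{h-1}$. This yields
$$\beta_h=\Lambda_h-\langle\mu_h,\varrho_h\rangle+\langle\mu_h,e_h\rangle-\langle g_h,e_{h-1}\rangle,$$
where
$$\Lambda_h=\langle v_h,U_b^{-1/2}\xi_h\rangle-\langle\mu_h,(\theta_b-\hat\theta_h)\xi_h\rangle.$$
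Now sum over all tracked steps played. Since $e_0=0$,
$$\sum\beta_h=\sum\Lambda_h-\sum\langle\mu_h,\varrho_h\rangle+\sum\Omega_h, \tag{9}$$
where $\Omega_h=\langle\mu_h-\mathbb 1\{\tau_{h+1}\text{ tracked}\}g_{h+1},\,e_h\rangle$.

**Step 2: The small terms.** By (1) and Lemma 4,
$$\sum|\langle\mu_h,\varrho_h\rangle|\le B^3(HK\epsilon+\eta\mathcal W).$$
The term $\Omega_h$ vanishes unless $w_h\le\omega$, so $|\Omega_h|\le2B^3\omega\le1$. Given $\tau_h$, its mean is the sum of $(\hat T-T)\langle g_{h+1},e_h\rangle$ over tracked transitions. By Lemma 4(ii), this is at most $\eta B^3w_h$. Lemma 8(i) with parameter $1/(2\sqrt{HK})$ gives
$$\sum\Omega_h\le\eta B^3\mathcal W+3\iota\sqrt{HK}.$$

**Step 3: The main term.** Fix an epoch of bin $b$ with at least one visit. The matrix
$$\Xi=\big[\,I_d,\ \ -U_b^{1/2}(\theta_b-\bar\theta_b)^\top\big]$$
is constant during the epoch, and $|\Xi|\le2B^2$ by (8). By the definition of the instrument, $\Lambda_h=B^6\langle\Xi\psi_h,U_b^{-1/2}\xi_h\rangle$. The sum of $\Lambda_h$ over the visits of the epoch is therefore
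$$B^6\,\mathrm{tr}\big(\Xi^\top U_b^{-1/2}X\big)\le2B^8\,|U_b^{-1/2}X|.$$

Before the last episode of the epoch, the stopping condition did not hold. Lemma 6 thus gives $|U_b^{-1/2}X|\le2\sigma$ at that time. The last episode adds at most $2$, and $\sigma$ is nondecreasing. So the epoch contributes at most $6B^8\sigma$, with $\sigma$ taken at its end.

There are at most $BHSAG$ epochs and $HK$ visits in total. Over the epochs with a visit, Cauchy–Schwarz gives
$$\sum\sigma\le B\sqrt{2BHSAG\cdot HK}+HK\epsilon+B\eta\mathcal W\le B^{2.5}(\mathcal R+\eta\mathcal W).$$

**Step 4: Conclusion.** Inserting these bounds into (9) gives $\sum\beta_h\le B^{11}(\mathcal R+\eta\mathcal W)$. Hence
$$\mathcal W\le HB^4\Big(\sum\beta_h+HK\epsilon\Big)\le B^{16}(\mathcal R+\eta\mathcal W).$$
Since $B^{16}\eta=1/B$, we conclude that $\mathcal W\le B^{17}\mathcal R$. ∎

## G Lower Bounds

Notation in this appendix is local. Every nonzero reaction ends the episode. In each construction there is a distinguished step $h^*$. Rewards are $0$ up to step $h^*$ and $1$ afterwards, and $p_h=0$ for $h>h^*$.

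### G.1 Proof of Theorem 3

Let $J=\lceil\log_2(K/(SA))/(2\nu+m)\rceil$, $\ell=2^{-J}/(4m^2)$ and $h^*=mJ+1\le H/2$.

For $h<h^*$, the state $s_h$ is a fresh uniform bit. Write $h-1=(jM+i-1)n+r$ with $0\le j<J$, $1\le i\le M$ and $0\le r<n$. Set
$$p_h=p_{h-n}+s_h2^j\ell\,\mathbf e_i.$$
Then $z_{h^*-1}$ is uniform on the grid $\ell\{0,\dots,2^J-1\}^m$. The termination probabilities sum to at most $mM2^{J+1}\ell\le\frac12$ on every path.

At step $h^*$ the state $s$ is uniform. A *context* is a pair $(u,s)$ with $u$ a grid point, so there are $G=S2^{mJ}$ contexts. Each has an independent uniform good action $a^*(u,s)$. Fix a smooth $\chi:\mathbb R^m\to[0,1]$, supported in the open ball of radius $\frac12$, with $\chi(0)=1$. Set
$$p_{h^*}=\Big(\frac12-\Delta\sum_u\mathbb 1\{a=a^*(u,s)\}\,\chi\big((z_{h^*-1}-u)/\ell\big)\Big)\mathbf e_1,\qquad\Delta=c_02^{-J\nu}.$$
For a small constant $c_0(m,\nu)\le1/6$, all maps are $\nu$-smooth with $L=2$. Since $\nabla\chi(0)=0$, all Jacobians on feasible histories are block shifts, so $\kappa=1$.

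Fix a context, the good actions of the other contexts, and the algorithm's random seed. Let $N_a$ be the sum over episodes of the probability that the context occurs and $\pi^k$ plays $a$ in it, computed as if there were no earlier termination. Then $\sum_aN_a=K/G$.

Let $\mathbb P_a$ be the law when the good action is $a$, and let $\mathbb P_0$ be the law with no good action in this context. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le4\Delta^2\mathbb E_0N_a$. By Pinsker's and Jensen's inequalities,
$$\frac1A\sum_a\mathbb E_aN_a\le\frac KG\Big(\frac1A+\Delta\sqrt{\frac{2K}{GA}}\Big)\le\frac{3K}{4G}.$$
The last step uses $\Delta^2\le GA/(32K)$, which holds by the choice of $J$.

A wrong choice costs at least $\frac12\cdot\Delta\cdot\frac H2$. Summing over contexts, the expected regret is at least $\Delta HK/16$. Since $\Delta\ge c_02^{-\nu}(SA/K)^{\nu/(2\nu+m)}$, the first claim follows.

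For the analytic claim, take $J=0$, $\chi\equiv1$ and $\Delta=\sqrt{SA/(32K)}$ in the same argument. ∎

### G.2 Proof of Theorem 4

**The instances.** Let $H=4T^2$ and $h^*=2T^2+1$. States are independent uniform bits and actions are $\pm1$. The first $2T^2$ steps form $T$ stages, each consisting of $T$ pairs of steps. Let $\mathsf x_{j,t}$ be the state at the first step of pair $t$ of stage $j$. Stage $j$ has a uniform key $\mathsf k_j\in\{0,1\}^T$. Put
$$\chi_{j,t}=(-1)^{\sum_{i\le t}\mathsf k_{j,i}\mathsf x_{j,i}},\qquad\chi_j=\chi_{j,T},\qquad\chi_0=1,$$
$$\bar p=\frac1{8T^2},\qquad\delta_j=2^{j-T}\,\frac{\bar p}4,\qquad v_{j,t}=\delta_j\chi_{j-1}(2+\chi_{j,t}).$$
The termination probabilities at the two steps of a pair are
$$\bar p+v_{j,t}\qquad\text{and}\qquad\frac{\bar p-v_{j,t}}{1-\bar p-v_{j,t}}.$$
At step $h^*$, action $a$ leads to termination with probability $\frac12-\delta_Ta\chi_T$.

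Each pair is survived with probability exactly $1-2\bar p$. Given the bits, the episode ends at the two steps of the $i$-th pair overall with probabilities
$$(1-2\bar p)^{i-1}(\bar p\pm v_{j,t}). \tag{10}$$
Step $h^*$ is reached with a fixed probability, which is at least $\frac34$.

**Condition (6).** In stage $j$, the four values of $(\chi_{j-1},\chi_{j,t})$ give values of $v_{j,t}$ that are at least $2\delta_j$ apart. Both termination probabilities are monotone in $v_{j,t}$, with slope between $\frac34$ and $\frac43$ in absolute value.

If two histories have equal termination probabilities, they therefore agree along every common continuation. Otherwise their probabilities differ by at least $1.5\delta_j$. Along a common continuation, they then differ by at most $\frac43\cdot6\cdot2\delta_j=16\delta_j$ through the end of stage $j+1$, where we count step $h^*$ as stage $T+1$. Later probabilities depend only on the continuation. So (6) holds with $\kappa=11$.

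**Hybrids.** Call $\chi_{j-1}$ the *multiplier* of stage $j$, and $\chi_T$ the multiplier of step $h^*$. The environment remains well defined for any multipliers in $[-\frac43,\frac43]$. By (10), the law of an episode given the bits is affine in each multiplier. So replacing a multiplier by a hidden random variable with the same conditional mean does not change this law.

Let $\mathcal E_i$ be the environment in which the multipliers $\chi_0,\dots,\chi_i$ are replaced by zero. An episode of the real environment is within total variation $3T\delta_1\le2^{-T}$ of an episode of $\mathcal E_0$.

For $1\le i\le T$, the key $\mathsf k_i$ enters $\mathcal E_{i-1}$ only through the multiplier $\chi_i$, since all $v_{i,t}$ are zero. Given samples $(\mathsf x,\mathsf b)$, we simulate an environment as follows. Draw the other keys, and set the multipliers $\chi_0,\dots,\chi_{i-1}$ to zero. In each episode, use a fresh $\mathsf x$ as the bits of stage $i$, and use $\frac43(-1)^{\mathsf b}$ as the multiplier $\chi_i$.

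LPN samples with secret $\mathsf k_i$ have $\mathbb E[\frac43(-1)^{\mathsf b}|\mathsf x]=\chi_i$, so they produce $\mathcal E_{i-1}$. Uniform samples produce $\mathcal E_i$. Choosing $i$ uniformly at random shows that, under LPN, no polynomial-time procedure distinguishes $K$ episodes of the real environment from $K$ episodes of $\mathcal E_T$ with non-negligible advantage.

**Regret.** In $\mathcal E_T$, every policy has the same value $R_0$. In the real environment, the optimal value is at least $R_0+\frac34\delta_TT^2=R_0+\frac3{128}$.

Consider the procedure that runs the algorithm and outputs $1$ with probability equal to its total reward divided by $HK$. Its advantage is negligible. So the algorithm's expected total reward in the real environment is at most $KR_0+o(1)$. Averaged over the keys, its regret exceeds $K/50$ for large $T$. ∎

### G.3 Proof of Proposition 5

Draw $a^*\in\{1,2\}^T$ uniformly and let $h^*=2T+1$. Set
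$$p_1=2^{-T-2}\,\mathbb 1\{a_1=a_1^*\},\qquad p_h=p_{h-1}\mathbb 1\{a_h=a^*_h\}\quad(1<h\le T),$$
$$p_h=2p_{h-1}\quad(T<h\le2T),\qquad p_{h^*}=1-4p_{2T}.$$
The maps are affine, with $L=4$ and sensitivity $2^{T+2}$. The sequence $a^*$ survives with probability at least $1-\frac18-\frac12=\frac38$, so $V^*\ge3H/16$. Every other sequence has value zero.

Couple the run with a run in which every episode ends exactly at step $h^*$. They agree until the agent selects $a^*$ or is terminated in the first $T$ steps. In the second run, the actions are independent of $a^*$. The probability of a first disagreement in any given episode is thus at most
$$2^{-T}+2^{-T-2}\sum_{h\ge1}2^{-h}\le2^{1-T}.$$
For $K\le2^{T-2}$, the agent never selects $a^*$ with probability at least $\frac12$. Its expected regret is at least $3HK/32$. ∎

## H Useful Lemmas

The following is a standard form of Freedman's inequality. Here $\mathbb E_i$ denotes conditioning on the past of the $i$-th term.

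**Lemma 8.** *Each statement holds with probability at least $1-e^{-\iota}$, simultaneously for all partial sums.*

*(i) If $F_i$ are martingale differences with $|F_i|\le R$, and $0<\lambda\le1/R$, then*
$$\sum F_i\le\lambda\sum\mathbb E_iF_i^2+\iota/\lambda.$$

*(ii) If $Y_i\in[0,R]$ is an adapted sequence, then $\sum\mathbb E_iY_i\le2\sum Y_i+4R\iota$.*

*Proof.* Since $e^x\le1+x+x^2$ for $x\le1$, the process $\exp(\lambda\sum F_i-\lambda^2\sum\mathbb E_iF_i^2)$ is a supermartingale. Ville's inequality gives (i). For (ii), apply (i) to $F_i=\mathbb E_iY_i-Y_i$ with $\lambda=1/(2R)$, and use $\mathbb E_iF_i^2\le R\,\mathbb E_iY_i$. ∎
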